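\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Xb}{\overline{X}}

\title[Blind identification of diffusion processes]{Blind identification of convolutionally observed diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A stationary diffusion process is convolved in time with an unknown kernel, sampled with a fixed step, and possibly contaminated by noise of unknown law. We prove that the law of the observation determines the whole kernel, the drift coefficient and the diffusion coefficient, however narrow or wide the kernel is. On the real line, among processes which follow Ornstein--Uhlenbeck dynamics outside a compact set, this holds for every compactly supported probability kernel, and the Ornstein--Uhlenbeck process itself is the only exception. For reflected processes on an interval there is no exception. For reversible reflected processes in higher dimension it holds for piecewise analytic kernels, and the domain is determined as well. In dimension one we also give a consistent nonparametric estimator. The proofs extract inverse spectral data from exponential tilts of the observation.
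\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a stationary $d$-dimensional diffusion process solving
\begin{align*}
\dd X_t=b(X_t)\dd t+a(X_t)\dd w_t,
\end{align*}
either on the real line or, with reflection at the boundary, in a bounded domain $D\subset\R^d$. Here $w$ is a standard Wiener process. The process $X$ is latent, and the data are
\begin{align}\label{eq:obs}
Y_k=\Xb_{kh}+\varepsilon_k,\quad k=0,\ldots,n,\qquad \Xb_t:=\int_{\R}X_{t-s}\,V(\dd s).
\end{align}
The step $h>0$ is fixed. The kernel $V$ is a probability measure with compact support, and $\{\varepsilon_k\}$ is a centred i.i.d.\ noise, which may be zero. The coefficients, the domain, the kernel and the law of the noise are all unknown. We ask whether the data determine them.

\citet{NU} introduced convolutional observation in order to describe EEG records which are smoother than a diffusion process. They take each coordinate to be averaged uniformly over a window of unknown length, and they prove consistent estimation of these lengths and of parametric coefficients as $h\to0$. Estimation of the kernel itself is the first problem which they leave open. The same scheme describes motion blur in particle tracking, where $V$ is the shutter function of the camera \citep{Berglund}.

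When $V$ is known, there is a large literature. Integrated diffusion processes are studied in \citet{Gloter2000,Gloter2006}, \citet{DS}, \citet{GG} and \citet{CGR}. For direct observation with a fixed step, \citet{HST}, \citet{GHR} and \citet{Nickl} recover the coefficients from the transition operator. \citet{GLL} identify a hidden Markov chain under additive noise of unknown law, without a kernel. For unknown filters, the classical theory of blind deconvolution \citep{LR} needs an independent non-Gaussian input and an output observed on the same time grid. In \eqref{eq:obs} the input has an unknown nonlinear dependence structure, and the whole kernel may lie between two sampling times.

The simplest example suggests a negative answer. For the Ornstein--Uhlenbeck (OU) process $\dd X_t=-\kappa X_t\dd t+\sigma\dd w_t$, the sequence $\{\Xb_{kh}\}$ is Gaussian with
\begin{align}\label{eq:OU}
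\mathrm{Cov}\left(\Xb_0,\Xb_{kh}\right)=\frac{\sigma^2}{2\kappa}\iint e^{-\kappa|kh+s-t|}\,V(\dd s)V(\dd t).
\end{align}
This is a geometric sequence for large $k$. Hence the data carry only finitely many numbers about $V$, and these are confounded with $\sigma$.

Our contribution is to show that this example is exceptional. Within a nonparametric class of processes on the line, any departure from the OU process, however small, makes the kernel and both coefficients identifiable (Theorem \ref{thm:line}). For reflected processes identification holds without exception: with arbitrary kernels if $d=1$, and with piecewise analytic kernels in the reversible case if $d\ge2$ (Theorem \ref{thm:domain}). For $d=1$ this leads to a consistent estimator of all the unknowns (Theorem \ref{thm:est}).

The proof has two parts. First, a large exponential tilt of one observation drives the latent state, at both ends of the averaging window, to the boundary or to infinity. Two tilted observations then reveal the boundary spectral data of the generator, and inverse spectral theory gives $X$ up to a change of coordinates. Secondly, an observation placed between the two tilted ones reveals the products
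\begin{align*}
L(\lambda_i-\lambda_j)\,F_{ij}.
\end{align*}
Here $\lambda_j$ are the eigenvalues, $L$ is a Laplace transform of the kernel, and $F_{ij}$ is the matrix of the unknown coordinate map in the eigenbasis. For the OU process, $F_{ij}$ vanishes when $|i-j|>1$, so $L$ is seen at two nonzero points only. In all the other cases we separate the two factors. The use of three observations to identify a latent structure is familiar from hidden Markov models \citep{AMR}, and we cancel the noise in a ratio of characteristic functions as in \citet{GLL}. The inverse spectral theorems are quoted. The reduction to them and the separation of the factors are the new steps.

Section 2 fixes the notations and the assumptions. Section 3 states the identification theorems, Section 4 treats estimation, and Section 5 summarises. The proofs are in Appendix A, and the quoted results are stated in Appendix B.

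\section{Notations and assumptions}

\subsection{Notations}
We write $A:=aa^T$, and $\nu$ for the invariant law of $X$.
\begin{itemize}
\item A \emph{model} is $\vartheta=(D,A,b,V,P_\varepsilon)$, where $P_\varepsilon$ is the law of $\varepsilon_0$. Objects belonging to a second model carry a tilde.
\item By stationarity, a translation of $V$ does not change the law of the data. We say that two models \emph{coincide} if $(D,A,b,P_\varepsilon)=(\tilde D,\tilde A,\tilde b,\tilde P_\varepsilon)$ and $\tilde V$ is a translate of $V$.
\item Two models are \emph{observationally equivalent} if $(Y_0,Y_k,Y_{k+k'})$ has the same law under both for all $k,k'\ge1$.
\item A signed measure is \emph{piecewise analytic} if it is a finite sum of point masses and of measures $v(s)\mathbf 1_I(s)\dd s$, where $I$ is a compact interval and $v$ is real analytic near $I$.
\item $C$ denotes a positive constant which may change from line to line.
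\end{itemize}

\subsection{Assumptions}
Throughout, $\{X_t\}_{t\in\R}$ is stationary and $V$ is a probability measure with compact support. The noise is i.i.d., integrable, centred and independent of $X$. We consider three classes of models.
\begin{itemize}
\item[{[A1]}] $D=\R$, $a,b\in C^5(\R)$ and $a>0$. There exist $\sigma,\kappa>0$ such that $a=\sigma$ and $b'=-\kappa$ outside a compact set.
\item[{[A2]}] $D$ is a bounded interval, $a,b\in C^5(\overline D)$, $a>0$ on $\overline D$, and $X$ is reflected at both ends.
\item[{[A3]}] $d\ge2$, and $D$ is bounded and connected with $C^\infty$ boundary. $A$ is $C^\infty$ and positive definite on $\overline D$. The generator of $X$ is $(2\pi_0)^{-1}\mathrm{div}(\pi_0A\nabla\,\cdot\,)$ with conormal reflection, for a positive density $\pi_0\in C^\infty(\overline D)$. The kernel $V$ is piecewise analytic.
\end{itemize}
In [A1], neither $\sigma$, $\kappa$ nor the compact set is known, and $X$ satisfies the Lipschitz, moment and ergodicity conditions of \citet{NU}. It is an OU process if $a$ is constant and $b$ is affine on the whole line. In [A1] and [A2] the kernel may be singular, and no bound on its support is known. In [A3] the form of the generator expresses reversibility.

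\section{Identification of the kernel and the latent process}

\subsection{Processes on the real line}

\begin{theorem}\label{thm:line}
Let $h>0$, and let two models satisfying [A1] be observationally equivalent. If $X$ is not an OU process, then the two models coincide.
\end{theorem}

No OU process can be added to this statement.

\begin{proposition}\label{prop:OU}
Let $X$ be an OU process.
\begin{itemize}
\item[(i)] Suppose that the support of $V$ has diameter in $(0,h]$. For a suitable Gaussian noise, $\{Y_k\}$ has the law of a direct noiseless sample of an OU process with a strictly larger diffusion coefficient.
\item[(ii)] Suppose that the support of $V$ is infinite. Every total variation neighbourhood of $V$ contains two kernels, not translates of each other, which give the same law to $\{\Xb_{kh}\}$.
\end{itemize}
\end{proposition}

Thus a process in the class [A1] is identifiable through every kernel and every noise if and only if it is not an OU process.

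\subsection{Reflected processes}

\begin{theorem}\label{thm:domain}
Let $h>0$, and let two observationally equivalent models both satisfy [A2] or both satisfy [A3]. Then they coincide.
\end{theorem}

\begin{remark}
The domain need not be convex. Its shape is identified even though the averages $\Xb_{kh}$ may fall outside it. The full matrix $A$ is identified in the original coordinates, so the invariance under diffeomorphisms which is usual in anisotropic inverse problems does not occur.
\end{remark}

\section{Minimum distance estimation}

We consider either [A1], or [A2] with $D=(0,1)$, and normalise the kernel by $\int s\,V(\dd s)=0$. Models are given the metrisable topology of locally uniform convergence of $a,b$ and their first five derivatives, and of weak convergence of $V$ and $P_\varepsilon$. For $M\in\mathbf N$, let $\Theta_M$ be the closure of the set of models such that:
\begin{itemize}
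\item $a,b\in C^6$, $1/M\le a\le M$, $|b(0)|\le M$, and the derivatives of $a$ and $b$ of orders $1$ to $6$ are bounded by $M$;
\item $\operatorname{supp}V\subset[-M,M]$ and $\E[\varepsilon_0^2]\le M$;
\item under [A1], $a=\sigma$ and $b'=-\kappa\le-1/M$ outside $[-M,M]$.
\end{itemize}
Let $\chi_{k,k'}(\cdot\,|\vartheta)$ be the characteristic function of $(Y_0,Y_k,Y_{k+k'})$. Let $\hat\chi_{k,k'}$ be its empirical version if $k+k'\le n/2$, and zero otherwise. We set
\begin{align*}
\mathbb H_n(\vartheta):=\Bigl(\sum_{k,k'\ge1}2^{-k-k'}\int_{\R^3}\left|\hat\chi_{k,k'}(u)-\chi_{k,k'}(u|\vartheta)\right|^2e^{-|u|^2}\dd u\Bigr)^{1/2}.
\end{align*}
Let $(\hat M_n,\hat\vartheta_n)$ be a measurable minimiser of $\mathbb H_n(\vartheta)+Mn^{-1/4}$ over $M\in\mathbf N$ and $\vartheta\in\Theta_M$.

\begin{theorem}\label{thm:est}
Suppose that the true model $\vartheta_\star$ has $a,b\in C^6(\overline D)$ and a noise of finite variance. Under [A1], suppose also that $X$ is not an OU process. Then $\hat\vartheta_n\to^P\vartheta_\star$ as $n\to\infty$ with $h$ fixed.
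\end{theorem}

The estimator uses no prior bound on the coefficients, the kernel or the noise.

\section{Summary}

We have shown that convolutional observation with a fixed step determines both the kernel and the latent diffusion process, in three nonparametric classes of models. The only exception in these classes is the OU process. For scalar processes, the kernel and the coefficients can be estimated consistently.

Several questions remain. We have obtained no rate of convergence. The proofs use rare events and large eigenvalues, so we expect slow rates. We have not treated kernels which shrink with $n$, general tails on the line, nonreversible processes, or different kernels for different coordinates. For $d\ge2$ we do not know whether piecewise analyticity can be dropped.

\section*{Appendix A. Proofs of the lemmas and the main results}

The labels (B1)--(B5) refer to Appendix B. After reflecting and translating the kernel, we may write
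\begin{align*}
\Xb_t=\int X_{t+s}\,W(\dd s),\qquad L(z):=\int e^{-zs}\,W(\dd s),
\end{align*}
where the support of $W$ has convex hull $[0,\rho]$, $\rho\ge0$.

\subsection*{The latent process}
In all three classes $X$ is reversible. Its generator has eigenvalues $-\lambda_j$, with $0=\lambda_0<\lambda_1\le\cdots$ and $\sum_je^{-t\lambda_j}<\infty$ for all $t>0$. We choose real orthonormal eigenfunctions $\phi_0=1,\phi_1,\ldots$ in $L^2(\nu)$, and write
\begin{align*}
\omega_{ij}:=\lambda_i-\lambda_j,\qquad f_{ij}:=\int\phi_if\phi_j\,\dd\nu.
\end{align*}

For $d=1$, let $F$ solve $F'=a(F)/\sqrt2$. Then $X_t=F(\xi_t)$, where
\begin{align*}
\dd\xi_t=-U'(\xi_t)\dd t+\sqrt2\,\dd w_t
\end{align*}
on $\R$ under [A1], and on an interval $[0,S]$ with reflection under [A2]. We regard all functions of the state as functions of $\xi$, and normalise $U$ so that $e^{-U}$ is the invariant density. The functions $\varphi_j:=e^{-U/2}\phi_j$ are the normalised eigenfunctions of
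\begin{align*}
-\partial_\xi^2+q,\qquad q:=(U')^2/4-U''/2\in C^3,
\end{align*}
with Robin conditions under [A2]. The eigenvalues $\lambda_j$ are simple, and $f_{ij}=\int\varphi_if\varphi_j\,\dd\xi$.

Now assume [A1]. We choose the origin of $\xi$ so that $U'(\xi)=\kappa(\xi\mp\delta)$ for $\pm\xi\ge T+\delta$, where $\delta\in\R$ and $T>|\delta|$ is large. There $q=\kappa^2(|\xi|-\delta)^2/4-\kappa/2$. With $\beta:=\sigma/\sqrt2$, the functions
\begin{align*}
F_0(\xi):=F(\xi)-\beta\xi,\qquad G(\xi):=2q'(\xi)-\kappa^2\xi
\end{align*}
have compactly supported derivatives. Let $\eta_t:=\sqrt2\int_{-\infty}^te^{-\kappa(t-s)}\dd w_s$. Since $U'(\xi)-\kappa\xi$ and $F_0$ are bounded,
\begin{align}\label{eq:coupling}
|\xi_t-\eta_t|\le C,\qquad\Bigl|\Xb_0-\beta\int\eta_s\,W(\dd s)\Bigr|\le C.
\end{align}

Let $\mathcal D_p$ be the parabolic cylinder function. It solves $\mathcal D_p''+(p+1/2-y^2/4)\mathcal D_p=0$, it satisfies $\mathcal D_p(y)\sim y^pe^{-y^2/4}$ as $y\to\infty$, and
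\begin{align}\label{eq:cyl}
\mathcal D_p(0)=\frac{2^{p/2}}{\sqrt\pi}\Gamma\Bigl(\frac{p+1}2\Bigr)\cos\frac{\pi p}2,\qquad
\mathcal D_p'(0)=\frac{2^{(p+1)/2}}{\sqrt\pi}\Gamma\Bigl(\frac p2+1\Bigr)\sin\frac{\pi p}2.
\end{align}
Let $\psi_\pm(\lambda,\cdot)$ be the solution of $-\psi''+q\psi=\lambda\psi$ which equals $\mathcal D_{\lambda/\kappa}(\sqrt\kappa(|\xi|-\delta))$ for $\pm\xi\ge T+\delta$. By \eqref{eq:cyl}, $\psi_\pm$ and $\psi_\pm'$ are entire in $\lambda$ of order at most one. We have $\varphi_j=c_j^\pm\psi_\pm(\lambda_j,\cdot)$, and we fix the sign of $\varphi_j$ by $c_j^+>0$. Since $\varphi_j$ has $j$ simple zeros, the ratio $t_j:=c_j^-/c_j^+$ has the sign $(-1)^j$. Moreover,
\begin{align}\label{eq:tails}
\varphi_j(-\xi)=t_j\varphi_j(\xi)\ \text{ for }\xi\ge T+\delta,\qquad
\phi_j(\xi)\sim\frac{c_j^\pm}{c_0^\pm}\left(\sqrt\kappa|\xi|\right)^{\lambda_j/\kappa}\ \text{ as }\xi\to\pm\infty.
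\end{align}

\subsection*{Spectral representation of the observation}
In all three classes $Z(u):=\E[e^{u\cdot\Xb_0}]$ is entire; under [A1] this follows from \eqref{eq:coupling}. The characteristic function of $\Xb_0$ is therefore nonzero on a dense set, so the laws of $Y_0$ and $\Xb_0$ determine $P_\varepsilon$. Hence it suffices to identify $X$ and $W$.

Let $\Phi$ be a function of the path on $[s_0,s_1]$ with finite moments of all orders. We define
\begin{align*}
[\Phi]_{ij}:=e^{-\lambda_is_0+\lambda_js_1}\,\E\left[\phi_i(X_{s_0})\,\Phi\,\phi_j(X_{s_1})\right].
\end{align*}
By the Markov property and reversibility, this number does not change when $[s_0,s_1]$ is enlarged. In particular $[f(X_s)]_{ij}=e^{-\omega_{ij}s}f_{ij}$. We set
\begin{align*}
K_{ij}(u):=\bigl[e^{u\cdot\Xb_0}\bigr]_{ij}/Z(u).
\end{align*}
Then $K(0)$ is the identity matrix, and translating $W$ by $\tau$ multiplies $K_{ij}$ by $e^{-\tau\omega_{ij}}$. For real $u$, let $Q_u$ be the probability measure with density $e^{u\cdot\Xb_0}/Z(u)$. Then
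\begin{align}\label{eq:tilt}
K_{0j}(u)=e^{\lambda_j\rho}\,\E_{Q_u}[\phi_j(X_\rho)],\qquad K_{j0}(u)=\E_{Q_u}[\phi_j(X_0)].
\end{align}

\begin{lemma}\label{lem:data}
Two observationally equivalent models have the same $\E[X_0]$ and the same
\begin{align}\label{eq:data}
\sum_{i:\lambda_i=\lambda}\ \sum_{j:\lambda_j=\lambda'}K_{0i}(u_0)\,K_{ij}(u_1)\,K_{j0}(u_2)
\end{align}
for all $\lambda,\lambda'\ge0$, all $u_0,u_2\in\R^d$, and all $u_1\in\ii\R^d$ near zero.
\end{lemma}

\begin{proof}
The first assertion holds because the noise is centred. Consider
\begin{align*}
\Psi_{k,k'}:=\frac{\E\bigl[\exp\bigl(u_0\cdot\Xb_0+u_1\cdot\Xb_{kh}+u_2\cdot\Xb_{(k+k')h}\bigr)\bigr]}{Z(u_0)Z(u_1)Z(u_2)}.
\end{align*}
For small imaginary arguments this equals the same ratio formed from $(Y_0,Y_k,Y_{k+k'})$, since the characteristic function of the noise cancels. The numerator and the denominator are entire, so $\Psi_{k,k'}=\tilde\Psi_{k,k'}$ for all the arguments in the statement.

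For $kh,k'h>\rho$ the three windows are disjoint. Expanding the transition operators over the two gaps gives
\begin{align*}
\Psi_{k,k'}=\sum_{i,j}K_{0i}(u_0)\,e^{-\lambda_ikh}\,K_{ij}(u_1)\,e^{-\lambda_jk'h}\,K_{j0}(u_2).
\end{align*}
By the Cauchy--Schwarz inequality, the product of the three factors $K$ is at most $Ce^{(\lambda_i+\lambda_j)\rho}$ in modulus, so the series converges absolutely. An absolutely convergent Dirichlet series with a discrete set of exponents which vanishes at all large integers has zero coefficients: otherwise its first nonzero term would dominate. We apply this in $k$ and then in $k'$ to $\Psi_{k,k'}-\tilde\Psi_{k,k'}$.
\end{proof}

\subsection*{Separation of time and space for scalar processes}
In this subsection we assume [A1] or [A2]. Let $\mathcal F$ be the space of real $C^1$ functions of $\xi$ whose derivative has compact support. Under [A2] this is $C^1([0,S])$.

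\begin{lemma}\label{lem:high}
There is a family of linear functionals on $\mathcal F$, whose common null space consists of the constants, with the following property. For each member $\Lambda$ and each large $\Omega$, one can choose indices $i>j$ and a real number $N$ such that, as $\Omega\to\infty$,
\begin{align*}
\omega_{ij}=\Omega+O(1),\qquad Nf_{ij}\to\Lambda(f)\quad\text{for all }f\in\mathcal F.
\end{align*}
Under [A1] we also have $|t_j|\to1$ as $j\to\infty$.
\end{lemma}

\begin{proof}
Under [A2], fix an integer $k\ge1$. By (B1), as $j\to\infty$,
\begin{align*}
\omega_{j+k,j}=\frac{2\pi^2kj}{S^2}+O(1),\qquad f_{j+k,j}\to\frac1S\int_0^Sf(\xi)\cos\frac{k\pi\xi}S\,\dd\xi.
\end{align*}
These limits form the required family.

Assume [A1]. We first show that the gaps $\lambda_{j+1}-\lambda_j$ are bounded. By \eqref{eq:cyl}, Stirling's formula and variation of constants, for fixed $y$ the number $\mathcal D_p(y)$ is a positive multiple of $\cos(\sqrt p\,y-\pi p/2)+o(1)$ as $p\to\infty$. Hence the zeros of $\lambda\mapsto\mathcal D_{\lambda/\kappa}(\sqrt\kappa T)$ have bounded gaps. They are eigenvalues of the operator with an additional Dirichlet condition at $T+\delta$. This condition changes the resolvent by an operator of rank one, so the claim follows by interlacing.

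Put $k_j:=\sqrt{\lambda_j}$. Variation of constants gives $N_j>0$ and $\alpha_j\in\R$ such that, uniformly on compact sets,
\begin{align}\label{eq:wave}
\varphi_j(\xi)-\ii\varphi_j'(\xi)/k_j=N_je^{\ii(k_j\xi-\alpha_j)}(1+o(1)).
\end{align}
By \eqref{eq:tails}, for $\xi=T+\delta$ the complex conjugate of the left side at $-\xi$ equals $t_j$ times its value at $\xi$. Thus $e^{2\ii\alpha_j}=t_j(1+o(1))$. It follows that $|t_j|\to1$ and that $\alpha_j=j\pi/2+o(1)$ modulo $\pi$.

Fix $\zeta>0$ and a parity. Since the gaps are bounded, we can choose $j$ with $\lambda_j=(\Omega/2\zeta)^2+O(1)$, and then $i$ such that $\omega_{ij}=\Omega+O(1)$ and $i-j$ has the given parity. Then $k_i-k_j\to\zeta$. We have $(\varphi_i\varphi_j'-\varphi_i'\varphi_j)'=\omega_{ij}\varphi_i\varphi_j$. Integration by parts and \eqref{eq:wave} give
\begin{align*}
\omega_{ij}f_{ij}&=\int f'\,(\varphi_i'\varphi_j-\varphi_i\varphi_j')\,\dd\xi\\
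&=-N_iN_jk_j\Bigl(\int f'(\xi)\sin(\zeta\xi-\alpha_i+\alpha_j)\,\dd\xi+o(1)\Bigr).
\end{align*}
Absorbing a sign in $N$, we obtain the functional $\int f'\sin(\zeta\xi)\dd\xi$ if $i-j$ is even, and $\int f'\cos(\zeta\xi)\dd\xi$ if it is odd. These vanish for all $\zeta>0$ only if $f'=0$.
\end{proof}

\begin{lemma}\label{lem:sep}
Let $f^1,\ldots,f^m\in\mathcal F$, and let $g_1,\ldots,g_m$ be Laplace transforms of real distributions with compact support. If $\sum_rg_r(\omega_{ij})f^r_{ij}=0$ for all $i>j$, then
\begin{align*}
\sum_rg_r(z)\,(f^r)'(\xi)=0\qquad\text{for all }z\in\mathbf C\text{ and all }\xi.
\end{align*}
\end{lemma}

\begin{proof}
Constants have no off-diagonal entries. After expanding the $f^r$ in a basis of their span modulo constants, we may assume that they are linearly independent modulo constants. We must then show that every $g_r$ vanishes. Suppose not, and discard those which vanish identically. After multiplication by a common factor $e^{-Cz}(1+z)^{-C}$, all the $g_r$ are bounded and holomorphic in $\operatorname{Re}z>0$.

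Let $\mathfrak a$ be the sum of the counting measures of the zeros of the $g_r$ and of the measures $((g_r/g_s)^\#)^2\dd x\dd y$, where $\#$ denotes the spherical derivative. By (B5), the function $\log|(z+1)/(z-1)|$ is $\mathfrak a$-integrable on $\operatorname{Re}z>2$. For fixed $n$, the discs $B(2nk,n)$, $k\ge2$, are disjoint, and this function is at least $c_n/k$ on the $k$-th disc, for some $c_n>0$. Since $\sum1/k=\infty$, there are $\Omega_n\ge4n$ with
\begin{align*}
\mathfrak a\left(B(\Omega_n,n)\right)\to0.
\end{align*}
For large $n$ no $g_r$ has a zero in this disc. By Dufresnoy's inequality in (B5), the spherical derivatives of all the quotients tend to zero uniformly on $B(\Omega_n,n-1)$.

Along a subsequence, the same index $s$ maximises $|g_r(\Omega_n)|$ for all $n$, and $(g_r/g_s)(\Omega_n)\to v_r\in[-1,1]$ with $v_s=1$. Then $(g_r/g_s)(\Omega_n+z)\to v_r$ locally uniformly in $z$. For a functional $\Lambda$ of Lemma \ref{lem:high}, take the $i,j,N$ belonging to $\Omega_n$, and multiply the hypothesis by $N/g_s(\omega_{ij})$. In the limit we get $\Lambda(\sum_rv_rf^r)=0$. This holds for every $\Lambda$, so $\sum_rv_rf^r$ is constant, which is a contradiction.
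\end{proof}

\subsection*{Proofs of the results in Section 3.1}

\begin{proof}[Proof of Theorem \ref{thm:line}]
\emph{Step 1: spectral data.}
Under the measure with density proportional to $\exp(u\beta\int\eta_sW(\dd s))$, the variable $\eta_t$ is Gaussian with variance $1/\kappa$ and mean $ue_t$, where
\begin{align*}
e_t:=\frac\beta\kappa\int e^{-\kappa|t-s|}\,W(\dd s)>0.
\end{align*}
By \eqref{eq:coupling}, the density of $Q_u$ with respect to this measure is at most $e^{2C|u|}$. Hence
\begin{align*}
Q_u\left(|\xi_t-ue_t|>C+y\right)\le2\exp\left(2C|u|-\kappa y^2/2\right),\qquad y>0.
\end{align*}
So all the $Q_u$-moments of $|\xi_t/u-e_t|$ tend to zero as $|u|\to\infty$. By \eqref{eq:tails} and \eqref{eq:tilt}, there are $v,v'\in\R$, independent of $j$ and of the sign, such that as $u\to\pm\infty$,
\begin{align}\label{eq:Kasym}
K_{0j}(u)\sim\frac{c_j^\pm}{c_0^\pm}\,e^{v\lambda_j}|u|^{\lambda_j/\kappa},\qquad
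K_{j0}(u)\sim\frac{c_j^\pm}{c_0^\pm}\,e^{v'\lambda_j}|u|^{\lambda_j/\kappa}.
\end{align}

Take $u_1=0$ and $\lambda=\lambda'$ in \eqref{eq:data}. The result is $K_{0j}(u_0)K_{j0}(u_2)$ if $\lambda=\lambda_j$, and zero if $\lambda$ is not an eigenvalue. By \eqref{eq:Kasym}, $\lambda_j=\tilde\lambda_j$ for all $j$. The growth exponent for $j=1$ gives $\kappa=\tilde\kappa$. Comparing $u_2\to\infty$ with $u_2\to-\infty$ gives $t_j/t_0=\tilde t_j/\tilde t_0$. Since $t_0,\tilde t_0>0$ and $|t_j|,|\tilde t_j|\to1$, we obtain $t_j=\tilde t_j$ for all $j$.

\emph{Step 2: the law of $\xi$.}
Take $T$ large enough for both models. The Wronskian $\mathcal W:=\psi_+\psi_-'-\psi_+'\psi_-$ is entire in $\lambda$ of order at most one, and its zeros are the $\lambda_j$. Since $\psi_+(\lambda_j,\cdot)=t_j\psi_-(\lambda_j,\cdot)$, the Lagrange identity gives
\begin{align}\label{eq:norming}
\left|\partial_\lambda\mathcal W(\lambda_j)\right|=|t_j|\int\psi_-(\lambda_j,\xi)^2\dd\xi.
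\end{align}
In particular the zeros are simple, and Hadamard's theorem gives $\mathcal W/\tilde{\mathcal W}=e^{c+c'\lambda}$. On the other hand, $\psi_\pm(\lambda,\pm(T+\delta))=\mathcal D_{\lambda/\kappa}(\sqrt\kappa T)$. By (B2), along every nonreal ray,
\begin{align*}
\mathcal W(\lambda)\sim2\sqrt{-\lambda}\;\mathcal D_{\lambda/\kappa}(\sqrt\kappa T)^2\,e^{2(T+\delta)\sqrt{-\lambda}}.
\end{align*}
Thus $e^{c+c'\lambda}\sim e^{2(\delta-\tilde\delta)\sqrt{-\lambda}}$ along every such ray. This forces $c'=0$, $\delta=\tilde\delta$ and $\mathcal W=\tilde{\mathcal W}$.

Now $\psi_-=\tilde\psi_-$ for $\xi\le-T-\delta$, and the norming constants agree by \eqref{eq:norming}. The spectrum has convergence exponent at most one, being the zero set of $\mathcal W$. By (B2), $q=\tilde q$. Hence $\varphi_j=\tilde\varphi_j$ and $U=\tilde U$. We may therefore realise both models on one process $\xi$, with $X=F(\xi)$ and $\tilde X=\tilde F(\xi)$.

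Letting $u_0,u_2\to\infty$ in \eqref{eq:data}, we get
\begin{align*}
e^{v\lambda_i+v'\lambda_j}K_{ij}(u_1)=e^{\tilde v\lambda_i+\tilde v'\lambda_j}\tilde K_{ij}(u_1).
\end{align*}
The case $i=j=1$, $u_1=0$ shows that $v+v'=\tilde v+\tilde v'$. So $K_{ij}=e^{-\tau\omega_{ij}}\tilde K_{ij}$ with $\tau=v-\tilde v$. We translate $\tilde W$ by $\tau$, and from now on $K_{ij}=\tilde K_{ij}$. Put
\begin{align*}
\Phi:=\int F(\xi_s)\,W(\dd s),\qquad\tilde\Phi:=\int\tilde F(\xi_s)\,\tilde W(\dd s).
\end{align*}
For $i\ne j$ we have $K_{ij}(u)=u[\Phi]_{ij}+u^2\left(\frac12[\Phi^2]_{ij}-[\Phi]_{ij}\E[\Phi]\right)+O(u^3)$. Since $\E[\Phi]=\E[\tilde\Phi]$, it follows that
\begin{align}\label{eq:moments}
L(\omega_{ij})F_{ij}=\tilde L(\omega_{ij})\tilde F_{ij},\qquad[\Phi^2]_{ij}=[\tilde\Phi^2]_{ij}\qquad(i\ne j).
\end{align}

It suffices to prove $W=\tilde W$. Indeed, \eqref{eq:moments} with $j=0$ then shows that $F-\tilde F$ is constant, and the constant is zero because the means agree. Suppose therefore that $W\ne\tilde W$. Since $L(0)=\tilde L(0)=1$, the functions $L$ and $\tilde L$ are then linearly independent.

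\emph{Step 3: the first moments.}
Integration by parts gives $\omega_{ij}\xi_{ij}=2\int\varphi_i'\varphi_j$. Differentiating the equation of $\varphi_i$ and integrating against $\varphi_j$ gives $\omega_{ij}\int\varphi_i'\varphi_j=(q')_{ij}$. Hence
\begin{align*}
(\omega_{ij}^2-\kappa^2)\,\xi_{ij}=G_{ij}.
\end{align*}
We multiply the first identity in \eqref{eq:moments} by $\omega_{ij}^2-\kappa^2$, and apply Lemma \ref{lem:sep} to $F_0$, $\tilde F_0$ and $G$. For all $z$ and $\xi$,
\begin{align}\label{eq:key}
(z^2-\kappa^2)\bigl(L(z)F_0'(\xi)-\tilde L(z)\tilde F_0'(\xi)\bigr)+\bigl(\beta L(z)-\tilde\beta\tilde L(z)\bigr)G'(\xi)=0.
\end{align}

If $G'\equiv0$, linear independence gives $F_0'\equiv0$, so $F$ is affine. Also $q$ is then quadratic, so $\varphi_0$ is Gaussian and $U'$ is affine. Thus $X$ is an OU process, which is excluded.

Hence $G'(\xi_\ast)\ne0$ for some $\xi_\ast$. Put $r:=F_0'(\xi_\ast)/G'(\xi_\ast)$ and $\tilde r:=\tilde F_0'(\xi_\ast)/G'(\xi_\ast)$. At $\xi_\ast$, \eqref{eq:key} reads
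\begin{align*}
(z^2-\kappa^2)(rL-\tilde r\tilde L)+\beta L-\tilde\beta\tilde L=0.
\end{align*}
Inserting this into \eqref{eq:key} gives $L\,(F_0'-rG')=\tilde L\,(\tilde F_0'-\tilde rG')$, and both brackets vanish by linear independence. Taking $z=0$ in the last display shows that $\beta-r\kappa^2=\tilde\beta-\tilde r\kappa^2=:c$. Altogether,
\begin{align}\label{eq:degenerate}
F'=c+2rq'',\qquad\tilde F'=c+2\tilde rq'',\qquad z^2(rL-\tilde r\tilde L)=-c(L-\tilde L).
\end{align}

\emph{Step 4: the second moments.}
Let $\gamma:=rW-\tilde r\tilde W$. By \eqref{eq:degenerate}, $\gamma''=-c(W-\tilde W)$ in the sense of distributions. So $\gamma$ has a Lipschitz density, which we also call $\gamma$. Choose $(s_0,s_1)$ containing the supports of $W$ and $\tilde W$; then $\gamma(s_0)=\gamma(s_1)=0$.

Let $\mathbf B_x$ denote expectation for the Brownian motion of variance $2$ per unit time which starts from $x$ at time $s_0$. By Girsanov's theorem, for a function $\Xi$ of the path on $[s_0,s_1]$,
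\begin{align*}
[\Xi]_{ij}=e^{-\lambda_is_0+\lambda_js_1}\int\varphi_i(x)\,\mathbf B_x\Bigl[e^{-\int_{s_0}^{s_1}q(\xi_s)\dd s}\,\Xi\,\varphi_j(\xi_{s_1})\Bigr]\dd x.
\end{align*}
Write $\partial_\gamma$ for the derivative under the shift $\xi\mapsto\xi+\epsilon\gamma$ at $\epsilon=0$. The Cameron--Martin formula gives $\mathbf B_x[\partial_\gamma\Upsilon]=\frac12\mathbf B_x[\Upsilon\int\gamma'\dd\xi]$. We apply it to the expression $\Upsilon$ in the last bracket, with $\Xi=1$ or $\Xi=\Phi+\tilde\Phi$. This is justified because $q$ is bounded below, $q'$, $F$ and $\tilde F$ are Lipschitz, and $\varphi_i,\varphi_j$ decrease rapidly. We obtain
\begin{align}\label{eq:ibp}
2[\partial_\gamma\Xi]_{ij}=[\Xi\Delta]_{ij},\qquad
\Delta:=\int2q'(\xi_s)\gamma(s)\dd s-\int\xi_s\,\gamma''(\dd s).
\end{align}

By \eqref{eq:degenerate}, $\Delta$ and $\Phi-\tilde\Phi$ differ by a constant. The choice $\Xi=1$, $i=j=0$ gives $\E[\Delta]=0$, so $\Delta=\Phi-\tilde\Phi$. Again by \eqref{eq:degenerate},
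\begin{align*}
\partial_\gamma(\Phi+\tilde\Phi)=\text{constant}+2\int q''(\xi_s)\,R(\dd s),\qquad R(\dd s):=\gamma(s)\,(rW+\tilde r\tilde W)(\dd s).
\end{align*}
Hence \eqref{eq:moments} and \eqref{eq:ibp} give, for $i\ne j$,
\begin{align*}
0=[\Phi^2-\tilde\Phi^2]_{ij}=4\,(q'')_{ij}\int e^{-\omega_{ij}s}\,R(\dd s).
\end{align*}
The function $q''=(\kappa^2+G')/2$ belongs to $\mathcal F$ and is not constant. By Lemma \ref{lem:sep}, $R=0$.

Thus $rW=-\tilde r\tilde W$ on $\{\gamma\ne0\}$, while $rW=\tilde r\tilde W$ on $\{\gamma=0\}$. So $|r|W=|\tilde r|\tilde W$, and the total masses give $|r|=|\tilde r|$. If $r\ne0$, then $W=\tilde W$. If $r=\tilde r=0$, then $c=\beta>0$, and \eqref{eq:degenerate} gives $L=\tilde L$. Both conclusions contradict $W\ne\tilde W$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:OU}]
(i) For $k\ge1$, \eqref{eq:OU} equals $\tilde\sigma^2e^{-\kappa kh}/(2\kappa)$, where
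\begin{align*}
\tilde\sigma^2:=\sigma^2\iint\cosh\left(\kappa(s-t)\right)V(\dd s)V(\dd t)>\sigma^2.
\end{align*}
For $k=0$ it is smaller than $\tilde\sigma^2/(2\kappa)$. We take the difference as the variance of the noise.

(ii) Let $N$ be an integer such that $Nh$ exceeds the diameter of the support of $V$. For kernels with this support, the covariances at lags $0,\ldots,N$ determine all the others. Split $V$ into $N+3$ mutually singular pieces of positive mass, and vary their masses slightly, keeping the total equal to one. This gives a continuous map from an open subset of $\R^{N+2}$ into $\R^{N+1}$, which cannot be injective. Distinct kernels with the same compact support are not translates of each other.
\end{proof}

\subsection*{Proofs of the results in Section 3.2}
A large tilt makes the \emph{average} of the path extreme. The next lemma shows that it also fixes the path at the two \emph{ends} of the window, where the kernel may have very little mass.

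\begin{lemma}\label{lem:pin}
Assume [A2] or [A3]. Suppose that $x\mapsto\theta\cdot x$ has a unique maximiser $z$ on $\overline D$. Then $K_{0j}(n\theta)\to e^{\lambda_j\rho}\phi_j(z)$ and $K_{j0}(n\theta)\to\phi_j(z)$ as $n\to\infty$.
\end{lemma}

\begin{proof}
By \eqref{eq:tilt} and time reversal, it suffices to show that the law of $X_\rho$ under $Q_{n\theta}$ tends to $\delta_z$. Put $\ell(x):=\theta\cdot(z-x)\ge0$ and
\begin{align*}
\mathcal Z_t:=\E\Bigl[e^{-n\int_{[0,t]}\ell(X_s)W(\dd s)}\Bigr],\qquad
\mu_t(f):=\mathcal Z_t^{-1}\,\E\Bigl[f(X_t)\,e^{-n\int_{[0,t]}\ell(X_s)W(\dd s)}\Bigr].
\end{align*}
The law in question is $\mu_\rho$. For each $\epsilon>0$, $X$ stays in $\{\ell<\epsilon\}$ throughout $[0,\rho]$ with positive probability, because the semigroup killed outside this set is self-adjoint and strongly continuous. Hence
\begin{align}\label{eq:small}
\log\mathcal Z_\rho=o(n).
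\end{align}
If $W$ has an atom of mass $p$ at $s$, Jensen's inequality gives
\begin{align}\label{eq:atom}
np\,\mu_s(\ell)\le\log\mu_s(e^{np\ell})=\log\mathcal Z_{s-}-\log\mathcal Z_s.
\end{align}

Assume [A2]. Choose $f\in C^2(\overline D)$ which is a strictly increasing function of $\ell$, with $0\le f\le\ell$ and $f'=0$ at both ends. Suppose first that $W$ has finite support in $[0,\rho]$. Between the atoms $\partial_t\mu_t(f)\le C$, where $C$ depends only on $f$, $a$ and $b$. At an atom $\mu_t(f)$ does not increase, since the measure is reweighted by a decreasing function of $\ell$. Thus $\mu_s(\ell)\ge\mu_s(f)\ge\mu_\rho(f)-C(\rho-s)$. Summing \eqref{eq:atom} over the atoms in $(\rho-\epsilon,\rho]$, we get
\begin{align*}
nW\left((\rho-\epsilon,\rho]\right)\left(\mu_\rho(f)-C\epsilon\right)\le-\log\mathcal Z_\rho.
\end{align*}
For fixed $n$ this extends to every $W$, by weak approximation with finitely supported measures which give the same mass to $(\rho-\epsilon,\rho]$. This mass is positive, so \eqref{eq:small} gives $\mu_\rho(f)\to0$, as required.

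Assume [A3], and put $e(t):=\mu_t(\ell)$. We show that $e(\rho)\to0$. If $W$ has an atom at $\rho$, this follows from \eqref{eq:small} and \eqref{eq:atom}. Otherwise $W$ has a nonzero analytic density $v$ on some $[s_0,\rho]$. There $\overline W(s):=W([s,\rho])$ satisfies $v(s)/\overline W(s)\le C/(\rho-s)$. For $s\in[s_0,\rho)$ we set
\begin{align*}
\bar e(s):=\frac1{\overline W(s)}\int_s^\rho e(t)v(t)\dd t=\frac{\log\mathcal Z_s-\log\mathcal Z_\rho}{n\overline W(s)}.
\end{align*}
By (B4), $\E_x[\ell(X_t)]\le\ell(x)+C\sqrt t$. The Markov property at time $s$ and Jensen's inequality give
\begin{align*}
\mathcal Z_\rho/\mathcal Z_s\ge\exp\left(-n\overline W(s)\left(e(s)+C\sqrt{\rho-s}\right)\right),
\end{align*}
that is, $\bar e(s)\le e(s)+C\sqrt{\rho-s}$. Therefore
\begin{align*}
\bar e'(s)=\left(\bar e(s)-e(s)\right)v(s)/\overline W(s)\le C(\rho-s)^{-1/2},
\end{align*}
with $C$ independent of $n$. Since $\bar e(\rho-)=e(\rho)$, we obtain $e(\rho)\le\bar e(s)+C\sqrt{\rho-s}$. For fixed $s$, $\bar e(s)\to0$ by \eqref{eq:small}. Letting $s\uparrow\rho$ completes the proof.
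\end{proof}

The next lemma takes the place of Lemma \ref{lem:sep} in higher dimension.

\begin{lemma}\label{lem:HS}
Assume [A3], and let $f,g\in C^1(\overline D)$. Suppose that for each $\epsilon>0$ there is $\Omega$ such that $|g_{ij}|\le\epsilon|f_{ij}|$ whenever $\omega_{ij}>\Omega$. Then $g$ is constant.
\end{lemma}

\begin{proof}
Let $p_t$ be the transition density with respect to $\nu$. The squared Hilbert--Schmidt norm of the commutator of $g$ with the transition operator is
\begin{align*}
I_t(g):=\sum_{i,j}\left(e^{-t\lambda_i}-e^{-t\lambda_j}\right)^2g_{ij}^2=\iint p_t(x,y)^2\left(g(x)-g(y)\right)^2\nu(\dd x)\nu(\dd y).
\end{align*}
By the upper bound in (B4), $I_t(f)\le Ct^{1-d/2}$ for $t\le1$. The terms of $I_t(g)$ with $|\omega_{ij}|\le\Omega$ sum to at most
\begin{align*}
2t^2\Omega^2\|g\|_\infty^2\sum_je^{-2t\lambda_j}\le C\Omega^2t^{2-d/2}.
\end{align*}
The other terms sum to at most $\epsilon^2I_t(f)$, since both matrices are symmetric. Hence $I_t(g)=o(t^{1-d/2})$ as $t\downarrow0$. If $\nabla g\ne0$ at an interior point, then the lower bound in (B4), applied near this point to the pairs with $|x-y|\le\sqrt t$, gives $I_t(g)\ge C^{-1}t^{1-d/2}$. So $\nabla g=0$.
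\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:domain} under {[A2]}]
We let $u_0,u_2\to-\infty$ in \eqref{eq:data}. By Lemma \ref{lem:pin}, the limit for $(\lambda,\lambda')=(\lambda_i,\lambda_j)$ is
\begin{align}\label{eq:interval}
e^{\lambda_i\rho}\,\varphi_0(0)^{-2}\,\varphi_i(0)\,K_{ij}(u_1)\,\varphi_j(0).
\end{align}
We may take $\varphi_j(0)>0$. The case $u_1=0$ shows that the two models have the same $\lambda_j$ and the same $e^{\lambda_j\rho}\varphi_j(0)^2/\varphi_0(0)^2$. By (B1), the eigenvalues determine $S$, and $\varphi_j(0)^2\to2/S$. Hence $\rho$, $\varphi_0(0)$ and all the $\varphi_j(0)$ agree in turn. By (B1) the two operators coincide, so $U=\tilde U$.

Now \eqref{eq:interval} gives $K_{ij}=\tilde K_{ij}$. Differentiating at zero, we get $L(\omega_{ij})F_{ij}=\tilde L(\omega_{ij})\tilde F_{ij}$ for $i\ne j$. By Lemma \ref{lem:sep}, $L(z)F'(\xi)=\tilde L(z)\tilde F'(\xi)$. Taking $z=0$ gives $F'=\tilde F'>0$, and then $L=\tilde L$. Finally $F=\tilde F$, because the means agree.
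\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:domain} under {[A3]}]
\emph{Step 1: a common piece of boundary.}
For almost every unit vector $\theta$, the support function of $\overline D$ is differentiable at $\theta$, so that $\theta\cdot x$ has a unique maximiser. By Sard's theorem, almost every $\theta$ is also a regular value of the Gauss map of $\partial D$. Choose $\theta_0$ with both properties for both domains. For $\theta$ near $\theta_0$, every maximiser is close to that of $\theta_0$ and has outer normal $\theta$. Hence on a small ball $\mathcal O$ around $\theta_0$ in the sphere, the maximisers $z(\theta)$ and $\tilde z(\theta)$ are unique. They define diffeomorphisms from $\mathcal O$ onto open sets $\Sigma\subset\partial D$ and $\tilde\Sigma\subset\partial\tilde D$.

By Lemmas \ref{lem:data} and \ref{lem:pin}, the two models have the same
\begin{align}\label{eq:boundary}
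e^{\lambda\rho}\sum_{i:\lambda_i=\lambda}\ \sum_{j:\lambda_j=\lambda'}\phi_i(z(\theta))\,K_{ij}(u_1)\,\phi_j(z(\theta')),\qquad\theta,\theta'\in\mathcal O.
\end{align}

\emph{Step 2: the process up to a change of coordinates.}
Give $\overline D$ the Riemannian metric $\mathfrak g:=2A^{-1}$, and let $\mathfrak m$ be the density of $\nu$ with respect to its volume. The functions $\varphi_j:=\sqrt{\mathfrak m}\,\phi_j$ are the orthonormal eigenfunctions of $-\Delta_{\mathfrak g}+q$, where $q:=\Delta_{\mathfrak g}\sqrt{\mathfrak m}/\sqrt{\mathfrak m}$, with a Robin condition.

Take $u_1=0$, $\lambda=\lambda'$ and $\theta=\theta'$ in \eqref{eq:boundary}, multiply by $e^{-\lambda t}$, and sum over $\lambda$. For $t>\max(\rho,\tilde\rho)$ we get
\begin{align*}
p_{t-\rho}\left(z(\theta),z(\theta)\right)=\tilde p_{t-\tilde\rho}\left(\tilde z(\theta),\tilde z(\theta)\right).
\end{align*}
The short-time asymptotics in (B4) give $\rho=\tilde\rho$ and $\mathfrak m\circ z=\tilde{\mathfrak m}\circ\tilde z$. Hence the kernels $\sum_{j:\lambda_j=\lambda}\varphi_j(z(\theta))\varphi_j(z(\theta'))$ agree for every $\lambda$.

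An eigenfunction which vanishes on $\Sigma$ has zero Cauchy data there, and so vanishes identically by unique continuation. Thus the traces on $\Sigma$ of a basis of an eigenspace are linearly independent. It follows that the eigenvalues agree with their multiplicities. After an orthogonal change of basis in each eigenspace, $\varphi_j\circ z=\tilde\varphi_j\circ\tilde z$.

By (B3), there is an isometry $J$ from $\overline D$ onto the closure of $\tilde D$ which extends $\tilde z\circ z^{-1}$ and carries one operator to the other. Then $\tilde\varphi_j\circ J=\varphi_j$, since both functions have the same eigenvalue and the same trace on $\Sigma$. In particular $\tilde{\mathfrak m}\circ J=\mathfrak m$. So $J$ carries $\nu$ to $\tilde\nu$, and $\tilde\phi_j\circ J=\phi_j$.

\emph{Step 3: the coordinates and the kernel.}
By \eqref{eq:boundary} and the independence of the traces, $K_{ij}=\tilde K_{ij}$. Differentiating at zero gives the identity of vectors
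\begin{align}\label{eq:vector}
L(\omega_{ij})\,x_{ij}=\tilde L(\omega_{ij})\,J_{ij}\qquad(i\ne j),
\end{align}
where $x$ denotes the identity map of $\overline D$.

By Watson's lemma, the Laplace transform of a nonzero piecewise analytic signed measure is equivalent to $c_0e^{-s_0\omega}\omega^{-p}$ as $\omega\to\infty$, for some $c_0\ne0$, $s_0$ and $p$. Hence $L/\tilde L$ has a limit $c\in[0,\infty]$. Exchanging the two models if necessary, we may assume that $c<\infty$. By \eqref{eq:vector} and Lemma \ref{lem:HS}, applied to each coordinate, $J-cx$ is constant. Therefore
\begin{align*}
(L-c\tilde L)(\omega_{ij})\,x_{ij}=0\qquad(i\ne j).
\end{align*}
Lemma \ref{lem:HS}, with $f=g$ a coordinate function, shows that the $\omega_{ij}$ with $x_{ij}\ne0$ are not bounded above. So the Laplace transform of $W-c\tilde W$ has arbitrarily large real zeros, and Watson's lemma forces $W=c\tilde W$. The total masses give $c=1$. Then $J-x$ is constant, and it is zero because the means agree. Hence $D=\tilde D$, $A=\tilde A$ and $\nu=\tilde\nu$, and so $b=\tilde b$.
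\end{proof}

\subsection*{Proof of the result in Section 4}

\begin{proof}[Proof of Theorem \ref{thm:est}]
By the theorems of Arzel\`a--Ascoli and Prokhorov, each $\Theta_M$ is a compact subset of the class under consideration. These sets increase with $M$, and $\vartheta_\star\in\Theta_{M_\star}$ for some $M_\star$.

On $\Theta_M$ the invariant law, and hence the law of $X$ on bounded time intervals, depends continuously on the coefficients. The average $\Xb_t$ is jointly continuous in the path and the kernel. Thus $\chi_{k,k'}(u|\vartheta)$ is continuous in $\vartheta$, and a measurable minimiser exists. Let $\mathbb H(\vartheta)$ be defined like $\mathbb H_n(\vartheta)$, with $\chi_{k,k'}(\cdot\,|\vartheta_\star)$ in place of $\hat\chi_{k,k'}$. It is continuous on $\Theta_{M_\star}$. By Theorems \ref{thm:line} and \ref{thm:domain}, it vanishes only at $\vartheta_\star$.

By the spectral gap, two terms of the empirical average $\hat\chi_{k,k'}(u)$ whose indices differ by more than $k+k'+\rho/h+m$ have covariance $O(e^{-\lambda_1mh})$, uniformly in $u$. Hence
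\begin{align*}
\E\left[\left|\hat\chi_{k,k'}(u)-\chi_{k,k'}(u|\vartheta_\star)\right|^2\right]\le C(k+k')/n,
\end{align*}
and $\mathbb H_n(\vartheta_\star)=O_P(n^{-1/2})$. By the definition of the estimator,
\begin{align*}
\mathbb H_n(\hat\vartheta_n)+\hat M_nn^{-1/4}\le\mathbb H_n(\vartheta_\star)+M_\star n^{-1/4}.
\end{align*}
So $\hat M_n\le M_\star$ with probability tending to one, and $\mathbb H(\hat\vartheta_n)\le\mathbb H_n(\hat\vartheta_n)+\mathbb H_n(\vartheta_\star)\to^P0$. The compactness of $\Theta_{M_\star}$ gives the result.
\end{proof}

\section*{Appendix B. Quoted results}

\noindent\textbf{(B1)} (Marchenko's theorem; see \citealp[Chapter 1]{FY}.) Consider $-\partial_\xi^2+q$ on $[0,S]$ with a real continuous potential and Robin conditions. Its eigenvalues and normalised eigenfunctions with $\varphi_j(0)>0$ satisfy
\begin{align*}
\lambda_j=(j\pi/S)^2+O(1),\qquad\varphi_j(\xi)=\sqrt{2/S}\,\cos(j\pi\xi/S)+O(1/j),
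\end{align*}
uniformly in $\xi$. The sequence $(\lambda_j,\varphi_j(0)^2)_{j\ge0}$ determines $q$ and both boundary conditions.

\medskip\noindent\textbf{(B2)} (\citealp[Lemma 2.4, Theorem 5.2, and the asymptotics recalled in the proof of Theorem 5.3]{ET}.) Let $q$ be a real continuous potential on $\R$ which tends to $+\infty$ at both ends. Let $\psi_\pm(\lambda,\cdot)$ be nontrivial real entire solutions of $-\psi''+q\psi=\lambda\psi$, square integrable near $\pm\infty$. As $|\lambda|\to\infty$ along a nonreal ray,
\begin{align*}
\psi_\pm(\lambda,\xi)\sim\psi_\pm(\lambda,\xi')\,e^{\mp(\xi-\xi')\sqrt{-\lambda}},\qquad\psi_\pm'/\psi_\pm\sim\mp\sqrt{-\lambda}.
\end{align*}
Suppose that for two such potentials, $\psi_-$, $\tilde\psi_-$ and their derivatives have order at most one in $\lambda$, and that the spectra have convergence exponent at most one. Suppose also that $\psi_-(\lambda,\xi)\sim\tilde\psi_-(\lambda,\xi)$ along all nonreal rays, for some $\xi$. If the eigenvalues and the norming constants $\int\psi_-(\lambda_j,\xi)^2\dd\xi$ agree, then $q=\tilde q$.

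\medskip\noindent\textbf{(B3)} (Gel'fand's inverse problem, solved by the boundary control method of \citealp{BK}. For data on a part of the boundary and Robin conditions, see \citealp{KK}, \citealp[Section 4.4]{KKL}, and \citealp{KLW}.) Consider two smooth compact connected Riemannian manifolds with boundary. Let each carry an operator $-\Delta_{\mathfrak g}+q$ with a smooth real potential and a smooth real Robin coefficient. Let $\iota:\Sigma\to\tilde\Sigma$ be a diffeomorphism between nonempty open subsets of the boundaries. Suppose that $\lambda_j=\tilde\lambda_j$ and $\varphi_j|_\Sigma=\tilde\varphi_j\circ\iota$ for all $j$, for some orthonormal eigenbases. Then $\iota$ extends to an isometry of the manifolds which preserves the potential and the Robin coefficient.

\medskip\noindent\textbf{(B4)} (\citealp{GS}; \citealp{Greiner}.) Under [A3], the transition density with respect to $\nu$ satisfies
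\begin{align*}
C^{-1}t^{-d/2}e^{-C|x-y|^2/t}\le p_t(x,y)\le Ct^{-d/2}e^{-|x-y|^2/(Ct)},\qquad0<t\le1.
\end{align*}
For $z\in\partial D$ we have $\mathfrak m(z)\,p_t(z,z)\sim2(4\pi t)^{-d/2}$ as $t\downarrow0$, with $\mathfrak m$ as in the proof of Theorem \ref{thm:domain}.

\medskip\noindent\textbf{(B5)} (\citealp[Chapters 1 and 6]{Hayman}.) Write $g^\#:=|g'|/(1+|g|^2)$ and $\mathcal G(z):=\log|(z+1)/(z-1)|$. The zeros $z_n\ne1$ of a nonzero bounded holomorphic function in $\operatorname{Re}z>0$ satisfy Blaschke's condition $\sum\mathcal G(z_n)<\infty$. A quotient $g$ of two such functions has bounded characteristic, which in the form of Ahlfors and Shimizu reads
\begin{align*}
\iint_{\operatorname{Re}z>0}\mathcal G\,(g^\#)^2\,\dd x\dd y<\infty.
\end{align*}
Finally, let $g$ be meromorphic on the closure of $B(z,1)$, with $I:=\pi^{-1}\iint_{B(z,1)}(g^\#)^2\dd x\dd y<1$. Dufresnoy's inequality states that $g^\#(z)^2\le I/(1-I)$.

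\end{document}
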